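# THE PRICE OF A FIXED SKETCH: TIGHT BOUNDS FOR ROBUST REWEIGHTING FROM DIGESTS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server can resist Byzantine clients by computing weights from short sketches of the uploads and applying them to the full vectors. If one projection is shared by all $M$ clients and drawn after they upload, $O(M)$ numbers per client suffice in any dimension $p$. We determine the cost of giving this up. Uploads have norm at most one, $B\le M/10$ clients are Byzantine, $p\gtrsim (M^2/B)\log M$, and error is measured against the dimension-free bound of spectral filtering.

If the weights depend only on fixed digests of $m\le p$ bits, the error floor is inflated by $\Omega(\min\{B,p/m\})$. This holds for every digest, including nonlinear, cryptographic and secretly keyed ones. The attack runs in polynomial time and only needs to probe the wrapper and observe the total weight it receives. A public digest matches the bound in the random oracle model, against polynomially many queries. If each digest instead uses its own fresh coins, then for a constant Byzantine fraction and large $M$, constant inflation takes $\Theta(\sqrt{Mp})$ bits per client.

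## 1 INTRODUCTION

In Federated Learning (FL), a server averages high-dimensional gradients from clients that it cannot fully trust. Robust rules limit the damage by lowering the weight of suspicious uploads (Blanchard et al., 2017). Spectral filters do so with an error that has no explicit dependence on the dimension (Diakonikolas et al., 2017; Steinhardt et al., 2018). Projected Dimensionality Reduction (PDR) showed that such weights can be computed from a subspace embedding and then reused on the original vectors, at the cost of a factor $\frac{1+\epsilon}{1-\epsilon}$ (Anonymous, 2027; see also Zuo et al., 2026). PDR takes care to draw a new common projection after every round of uploads. That is impossible when sketches are prepared by clients in advance, or by relays that share no randomness. A known linear sketch fails because it has a kernel. This paper asks whether any other digest can do better.

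Earlier work leaves this open. Adaptive attacks break linear sketches even when the matrix is hidden (Hardt & Woodruff, 2013; Cohen & Stemmer, 2026). Cryptography can, however, give short digests that withstand efficient adversaries where unbounded ones would succeed (Boyle et al., 2019; Ajtai et al., 2022). Within FL, SketchGuard screens neighbors using sketches (Rangwala et al., 2025). Shestakov et al. (2026) let Byzantine workers see the current sketch, but use trusted data. Baruch et al. (2019) and Choudhary et al. (2024) attack particular aggregators. We know of no earlier bound that covers all digests and all reweighting rules against an efficient adversary.

Our attack gives the Byzantine vectors a weak common bias. It then repairs them one at a time, so that they keep the weight that unbiased vectors would receive. The repairs are too small to erase the bias unless the digests carry $\Omega(p)$ bits of information about its direction.

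We prove three results.

- **The optimal inflation for fixed digests.** For bounded uploads in high dimension, it is $\Theta(\min\{B,p/m\})$ against polynomially many queries. The lower bound is unconditional, and the upper bound uses a random oracle. With fewer than $p/B$ bits, no wrapper improves on plain averaging by more than a constant factor.
- **The cost of unshared randomness.** With fresh independent coins and a constant Byzantine fraction, constant inflation takes $\Theta(\sqrt{Mp})$ bits.
- **Matching training floors.** For a memoryless wrapper, the fixed-digest error is a bias that persists during training on a simple strongly convex problem with server-side weight decay.

## 2 METHODOLOGY

We first define the wrappers, and then describe one construction and one attack. We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. Information is measured in nats, and real arithmetic is exact.

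### 2.1 PROBLEM SETUP

**Aggregation problem:** Clients $1,\dots,M$ hold equal amounts of data and upload $g_1,\dots,g_M\in\mathbb R^p$. An unknown set $\mathcal H$ of at least $M-B$ clients is honest. Its complement is $\mathcal B$, and $b=B/M$. Put

$$\bar g=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}g_i,\qquad \lambda=\Big\|\frac1{|\mathcal H|}\sum_{i\in\mathcal H}(g_i-\bar g)(g_i-\bar g)^\top\Big\|=\frac1{|\mathcal H|}\max_z\Big\|\sum_i z_ig_i\Big\|^2. \tag{1}$$

The maximum is over unit vectors $z$ that are supported on $\mathcal H$ and sum to zero. Let $u\in\mathbb R^M$ be the uniform distribution on $\mathcal H$.

**Definition 2.1** (Digest wrappers). A wrapper maps each $g_i$ to a digest $d_i\in\{0,1\}^m$, selects a probability vector $\alpha$, and outputs $g=\sum_i\alpha_ig_i$.

- A *fixed wrapper* has a key $K$ of any length, drawn once from any distribution. Its digests are $d_i=D_i(K,g_i)$, and the law of $\alpha$ depends only on $(K,d_1,\dots,d_M)$.
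- A *private-coin wrapper* has digests $d_i=D_i(g_i,R_i)$. The coins $R_i$ are mutually independent and drawn after all uploads. The law of $\alpha$ depends only on the pairs $(R_i,d_i)$, and the coins are not counted in $m$.

The maps $D_i$ and the weighting rule are otherwise arbitrary.

**Byzantine attacks:** A *probe* runs a fixed wrapper with chosen vectors in the Byzantine positions and returns only $W=\sum_{i\in\mathcal B}\alpha_i$. The honest uploads stay the same between probes. Our attack on fixed wrappers uses nothing else. Our upper bounds allow the adversary to choose $\mathcal H$ and all uploads.

**Definition 2.2** (Inflation). A wrapper has inflation $\kappa$ against a class of adversaries if, for each of them,

$$\mathbb E\|g-\bar g\|^2\le\kappa\, b\,\big(\mathbb E\lambda+1/M\big). \tag{2}$$

The term $1/M$ is the order of $\lambda$ for nearly orthogonal unit vectors. Including it keeps questions of numerical precision out of the definition. For uploads in the unit ball, plain averaging has error at most $2b$, and hence inflation at most $4B$.

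### 2.2 ALGORITHMS

The base rule is the standard spectral filter, in a best-iterate form like that of Allouah et al. (2025). Appendix A proves the version we use.

**Lemma 2.3** (Filter). *Let $b\le1/10$. Given any $M$ vectors and $B$, a polynomial-time rule returns a probability vector $\alpha$ such that, for every admissible $\mathcal H$,*

$$\Big\|\sum_i(\alpha_i-u_i)g_i\Big\|\le13\sqrt{b\lambda},\qquad\|\alpha-u\|^2\le 7.5\,b/M .$$

By (1), running this rule inside PDR gives squared error at most $169\frac{1+\epsilon}{1-\epsilon}b\lambda$ whenever the embedding succeeds. This is our baseline.

**Sign sketch.** For $\|g_i\|\le1$, let $g_i'=(g_i,\sqrt{1-\|g_i\|^2})$. Draw standard Gaussian vectors $a_1,\dots,a_k\in\mathbb R^{p+1}$ and record the signs of $\langle a_r,g'_i\rangle$. As in one-bit compressed sensing (Plan & Vershynin, 2013), decode $\tilde g_i$ as the first $p$ coordinates of

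$$\frac{\sqrt{\pi/2}}{k}\sum_{r=1}^k\operatorname{sign}\langle a_r,g_i'\rangle\,a_r. \tag{3}$$

**A self-seeded fixed wrapper.** Following Fiat & Shamir (1986), each upload chooses its own projection by hashing. The key consists of two public random oracles. The first maps $(i,g_i)$ to a seed of $\lfloor m/2\rfloor$ bits. The second maps a seed to $k=\lceil m/2\rceil$ Gaussian vectors. The digest is the seed together with the $k$ signs. The weights come from applying Lemma 2.3 to the decoded vectors.

**The attack.** For $v\in\{\pm1\}^p$, let $N_\theta(v)$ be the law of a sign vector with independent coordinates and mean $\theta v$. Number the Byzantine clients $1,\dots,B$. Client $j$ will upload $y_j/\sqrt p$ for some $y_j\in\{\pm1\}^p$.

Once $y_1,\dots,y_{j-1}$ are chosen, let $\phi_j(y)$ be the expected value of $W$ when client $j$ uses $y$ and the later Byzantine clients use independent uniform sign vectors. One probe gives an unbiased sample of $\phi_j(y)$ in $[0,1]$.

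**Algorithm 1: Plant and repair**

**Parameters:** $\theta^2=10^{-6}\min\{1,p/(Bm)\}$, $\delta=1/(8M)$ and $n_0=\lceil2(p/\delta)^2\ln(20Bp)\rceil$.

1. Draw $v$ uniformly from $\{\pm1\}^p$.
2. For $j=1,\dots,B$, draw $x_j\sim N_\theta(v)$ and set $y_j=\mathrm{Repair}(x_j,\phi_j)$.
3. Upload the vectors $y_j/\sqrt p$.

**Repair**$(x,\phi)$: Set $S_0=\delta$. For each coordinate $\ell=1,\dots,p$:

1. Average $n_0$ probes to obtain an estimate $\hat\gamma_\ell$ of $\gamma_\ell=\mathbb E[U_\ell\,\phi(y(1),\dots,y(\ell-1),U_\ell,\dots,U_p)]$, where the $U$'s are uniform signs.
2. With probability $\min\{1,2|\hat\gamma_\ell|/S_{\ell-1}\}$, *override* by setting $y(\ell)=\operatorname{sign}\hat\gamma_\ell$. Otherwise set $y(\ell)=x(\ell)$.
3. Set $S_\ell=S_{\ell-1}+\hat\gamma_\ell\,y(\ell)$.

Return $y$.

Repair is a variant of the online tampering algorithms for computational concentration of measure (Mahloujifar & Mahmoody, 2019; Etesami et al., 2020). We need an exponentially small failure probability at polynomial cost. Steering the running sum of the *estimates* provides it.

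**Lemma 2.4** (Repair). *Let $\phi:\{\pm1\}^p\to[0,1]$ have mean $\bar\phi$, and let $J$ be the number of overrides.*

1. *For every input $x$, if $|\hat\gamma_\ell-\gamma_\ell|\le\delta/p$ for all $\ell$, then $\phi(y)\ge\bar\phi-2\delta$ and $S_p\le2$.*
2. *For uniform $x$ and $0<\rho\le1$, we have $\Pr[J\ge\rho p,\ S_p\le2]\le(2/\delta)e^{-0.16\rho^2p}$.*

*Proof.* Appendix B. □

**Remark 2.5** (Scope). Definition 2.1 keeps the interface of PDR: weights are computed from the current digests and applied once. Our lower bounds do not cover servers that remember earlier rounds, or that inspect the aggregate and reweight. The benchmark $b\lambda$ is stronger than the pairwise-distance benchmark of Anonymous (2027). Plain averaging already meets that weaker benchmark on our hard instances.

## 3 THEORETICAL RESULTS

We give the assumptions, then the bounds on digest length, and then their consequences for training.

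### 3.1 ASSUMPTIONS

**Assumption 3.1** (Bounded uploads). Every upload has norm at most one, and $1\le B\le M/10$.

This assumption is in force throughout. If honest gradients satisfy the norm bound, the server can enforce it on the others by clipping.

**Assumption 3.2** (High dimension). We have $1\le m\le p$ and $p\ge C_0(M^2/B)\ln M$, where $C_0$ is a sufficiently large absolute constant.

For a constant Byzantine fraction, this asks for $p\gtrsim M\ln M$.

### 3.2 DIGEST LENGTH ANALYSIS

Both lower bounds use a contraction inequality of a kind known from distributed estimation (Braverman et al., 2016; Barnes et al., 2020).

**Lemma 3.3.** *Let $v$ be uniform on $\{\pm1\}^p$, and let $\theta\le1/2$. Given $v$, draw $x_1,\dots,x_n$ independently from $N_\theta(v)$. If each $d_j\in\{0,1\}^m$ is a randomized function of $(x_j,d_1,\dots,d_{j-1})$, then*

$$I(v;d_1,\dots,d_n)\le15\,\theta^2mn .$$

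*Proof.* Appendix B. □

**Theorem 3.4** (Every fixed wrapper). *Suppose Assumption 3.2 holds. Let $\mathcal B$ be a uniformly random set of $B$ clients. Let the honest uploads be independent and uniform on $\{\pm p^{-1/2}\}^p$, so that $\mathbb E\lambda\le C/M$. Against every fixed wrapper, Algorithm 1 makes $O(BM^2p^3\log p)$ probes and achieves*

$$\mathbb E\big\|\,\mathbb E[g\mid K,g_1,\dots,g_M]-\bar g\,\big\|^2\ \ge\ c\,\frac bM\min\Big\{B,\frac pm\Big\}. \tag{4}$$

*In particular, the inflation is $\Omega(\min\{B,p/m\})$.*

*Proof.* Appendix C. □

**Theorem 3.5** (Matching public wrapper). *Suppose the adversary and the wrapper together make at most $Q\ge M$ random oracle calls, and $m\ge10\log_2Q$. Then the self-seeded wrapper has inflation*

$$\kappa\le C\Big(1+\frac{p+M\ln Q}{m}\Big). \tag{5}$$

*Under Assumption 3.2, for any $1\le m\le p$ and $Q\le p^a$, either this wrapper or plain averaging has inflation $O_a(\min\{B,p/m\})$.*

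*Proof.* Appendix D. □

**Remark 3.6.** The two theorems agree up to constants in $M$, $B$, $p$ and $m$.

- **Compression:** For a fixed target inflation and large $B$, digests need $\Omega(p)$ bits. On the hard instance, $p$ bits describe the entire upload.
- **Secrecy:** The attack never sees the key, while the construction publishes it. Hiding a reused key from a probing adversary therefore gains at most a constant factor over the self-seeded wrapper or averaging.

Fresh coins recover part of the loss even when they are not shared. Square-root costs of private randomness are known for equality (Newman & Szegedy, 1996; Babai & Kimmel, 1997) and adversarial sketching (Mironov et al., 2008). Private coins also have a cost in distributed testing (Acharya et al., 2020).

**Theorem 3.7** (Private coins).

1. *If $p\ge M$, some private-coin wrapper has inflation $O(1+\sqrt{Mp}/m)$ on all inputs.*
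2. *For every $\kappa\ge1$ and $b_0\in(0,1/10]$, there are $c_1,C_1>0$ with the following property. If $b\ge b_0$, $M\ge C_1$ and $p\ge C_1M$, then every private-coin wrapper with inflation $\kappa$ on all inputs has $m>c_1\sqrt{Mp}$.*

*Proof.* Appendices D and E. □

The second part is information-theoretic, and we do not claim that its hard inputs can be sampled efficiently.

### 3.3 CONVERGENCE ANALYSIS

The upper bound below is the usual descent argument for biased gradients, as used for PDR.

**Corollary 3.8.**

1. *Let the honest average loss $F$ be $L$-smooth with infimum $F^\star$. Suppose honest stochastic gradients are unbiased and $\mathbb E\lambda\le\bar\lambda$ in every round. Run $w^{t+1}=w^t-g^t/\sqrt T$ with the self-seeded wrapper and a single key. If the hypotheses of Theorem 3.5 hold with $Q$ counting all calls in the run, then with $\kappa$ from (5),*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le\frac{2(F(w^0)-F^\star)+L}{\sqrt T}+\kappa b\Big(\bar\lambda+\frac1M\Big).$$

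2. *In the setting of Theorem 3.4, give honest client $i$ the loss $\langle g_i,w\rangle$. Let the server minimize $F(w)=\langle\bar g,w\rangle+\frac\mu2\|w\|^2$ by $w^{t+1}=w^t-\eta^t(g^t+\mu w^t)$, with a schedule satisfying $0<\eta^t\le1/\mu$ and $\sum_t\eta^t=\infty$. Against every fixed wrapper, an adversary who observes $W$ in each round can force*

$$\liminf_{t\to\infty}\mathbb E\|\nabla F(w^t)\|^2\ge c\,\frac bM\min\{B,p/m\}.$$

*Proof.* Appendix F. □

## 4 CONCLUSION

For bounded uploads in high dimension, a constant Byzantine fraction and large $M$, the digest length needed for constant inflation depends on the available randomness as follows.

| Randomness | Digest length per client |
|---|---|
| Fresh and shared (PDR) | $O(M)$ numbers |
| Fresh and independent | $\Theta(\sqrt{Mp})$ bits |
| Fixed and open to probing | $\Theta(p)$ bits |

PDR's freedom from $p$ therefore needs both features of its projection, and no choice of digest replaces either one. Our attack has large constants and a large polynomial probe count. Finding the least number of probes, and treating servers with memory, remain open.

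## REFERENCES

J. Acharya, C. Canonne, H. Tyagi. Distributed signal detection under communication constraints. COLT, 2020.

M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. Woodruff, S. Zhou. The white-box adversarial data stream model. PODS, 2022.

Y. Allouah, R. Guerraoui, J. Stephan. Towards trustworthy federated learning with untrusted participants. ICML, 2025.

Anonymous. Making distance-based robust aggregation fast: A server-side embedding wrapper. Submitted to ICLR, 2027.

L. Babai, P. Kimmel. Randomized simultaneous messages: Solution of a problem of Yao in communication complexity. CCC, 1997.

L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

G. Baruch, M. Baruch, Y. Goldberg. A little is enough: Circumventing defenses for distributed learning. NeurIPS, 2019.

P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.

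E. Boyle, R. LaVigne, V. Vaikuntanathan. Adversarially robust property-preserving hash functions. ITCS, 2019.

M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

S. Choudhary, A. Kolluri, P. Saxena. Attacking Byzantine robust aggregation in high dimensions. IEEE S&P, 2024.

E. Cohen, U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.

I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. ICML, 2017.

O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. SODA, 2020.

A. Fiat, A. Shamir. How to prove yourself. CRYPTO, 1986.

M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? STOC, 2013.

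S. Mahloujifar, M. Mahmoody. Can adversarially robust learning leverage computational hardness? ALT, 2019.

I. Mironov, M. Naor, G. Segev. Sketching in adversarial environments. STOC, 2008.

A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

I. Newman, M. Szegedy. Public vs. private coin flips in one round communication games. STOC, 1996.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression. IEEE Transactions on Information Theory, 2013.

P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

M. Rangwala, F. Azzedin, R. Sinnott, R. Buyya. SketchGuard. arXiv:2510.07922, 2025.

A. Shestakov, V. Aletov, A. Beznosikov. On Johnson-Lindenstrauss transforms for Byzantine-robust optimization. arXiv:2610.27989, 2026.

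J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

S. Zuo, J. Li, R. Fan, H. Hu, J. Xu. Dimensionality reduction for robust federated learning. arXiv:2605.28335, 2026.

## A STANDARD TOOLS AND PROOF OF LEMMA 2.3

On the uniform cube, write $T_\theta f(v)=\mathbb E_{x\sim N_\theta(v)}f(x)$. Let $v^{\oplus\ell}$ be $v$ with coordinate $\ell$ flipped. The first two facts below are in O'Donnell (2014).

**(F1) Hypercontractivity.** $\|T_\theta f\|_q\le\|f\|_2$ for $q=1+\theta^{-2}$.

**(F2) Log-Sobolev inequality.** $\operatorname{Ent}(f^2)\le\frac12\sum_\ell\mathbb E(f(v)-f(v^{\oplus\ell}))^2$.

**(F3) Donsker–Varadhan inequality.** If $Y'$ has the law of $Y$ and is independent of $X$, then $\mathbb Eh(X,Y)\le I(X;Y)+\ln\mathbb Ee^{h(X,Y')}$. In particular, an event of probability at most $e^{-s}$ for $(X,Y')$ has probability at most $(I(X;Y)+\ln2)/s$ for $(X,Y)$.

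**(F4) Singular values** (Vershynin, 2018, Theorem 4.6.1). Suppose a $p\times M$ matrix has independent centered entries of variance one, bounded by an absolute constant. With probability at least $1-2e^{-M}$, all its singular values lie within $C\sqrt M$ of $\sqrt p$.

Call a vector $\xi$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle t,\xi\rangle}\le e^{\sigma^2\|t\|^2/2}$ for all $t$.

**Lemma A.1.** *Let each of $\xi_1,\dots,\xi_n\in\mathbb R^q$ be $\sigma$-sub-Gaussian conditionally on the preceding ones, where $n\ge M$. Let $X$ be the largest squared operator norm of a matrix formed from $M$ of them. For all $s\ge0$,*

$$\Pr\big[X>C\sigma^2(q+M\ln(en/M)+s)\big]\le e^{-s}.$$

*Hence $\mathbb EX\le C\sigma^2(q+M\ln(en/M))$.*

*Proof.* For a fixed index set and fixed unit vectors $z,t$, the sum $\sum_iz_i\langle t,\xi_i\rangle$ is $\sigma$-sub-Gaussian. The operator norm is at most twice the maximum of this sum over $1/4$-nets of sizes $9^M$ and $9^q$. Take a union bound over the nets and the at most $(en/M)^M$ index sets. □

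**Proof of Lemma 2.3.** Start from $\omega=(1,\dots,1)$ and repeat the following while $\sum_i\omega_i\ge M-2B$.

1. Record $\alpha=\omega/\sum_i\omega_i$. Compute its mean $\mu_\alpha$ and the top eigenpair $(\Lambda,\psi)$ of its covariance. Stop if $\Lambda=0$.
2. Put $\tau_i=\langle g_i-\mu_\alpha,\psi\rangle^2$, and multiply each $\omega_i$ by $1-\tau_i/\max_{j:\omega_j>0}\tau_j$.

Return the recorded vector with least $\Lambda$. Each update zeroes a weight, so there are at most $2B+1$ passes.

If $\alpha=(1-t)\pi+t\pi'$, its covariance dominates $t(1-t)(\mu_\pi-\mu_{\pi'})(\mu_\pi-\mu_{\pi'})^\top$. Hence $\|\mu_\alpha-\mu_\pi\|^2\le\Lambda t/(1-t)$. Apply this to both $\alpha$ and $u$, with $\pi$ their normalized common part. This gives

$$\|\mu_\alpha-\bar g\|\le\sqrt{\tfrac t{1-t}}\,(\sqrt\Lambda+\sqrt\lambda),\qquad 1-t=\sum_i\min(\alpha_i,u_i)\ge\frac1M\sum_{i\in\mathcal H}\omega_i. \tag{6}$$

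Consider the invariant that no more weight has been removed from $\mathcal H$ than from $\mathcal B$. It implies the loop condition and $t\le2b$. If it holds and $\Lambda>25\lambda$, then

$$\sum_{i\in\mathcal H}\omega_i\tau_i\le M\big(\lambda+\|\mu_\alpha-\bar g\|^2\big)\le M\Lambda(0.04+0.36)\le\tfrac12\sum_i\omega_i\tau_i .$$

The invariant therefore survives the update. Since the loop ends, some recorded vector has $\Lambda\le25\lambda$.

Every recorded vector has $t\le3b$, so (6) gives the first claim. For the second, $\|\alpha-u\|^2\le\|\alpha-u\|_\infty\|\alpha-u\|_1\le6b/(0.8M)$. □

## B PROOFS OF LEMMAS 2.4 AND 3.3

**Proof of Lemma 2.4.** At step $\ell$, put $r=|\hat\gamma_\ell|/S_{\ell-1}$. If $r<1/2$, then $S_\ell>S_{\ell-1}/2$. If $r\ge1/2$, an override is certain and $S_\ell>S_{\ell-1}$. Thus every $S_\ell$ is positive.

Telescoping conditional expectations gives $\phi(y)=\bar\phi+\sum_\ell\gamma_\ell\,y(\ell)$. With accurate estimates,

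$$|S_p-\delta-(\phi(y)-\bar\phi)|\le\delta .$$

Together with $S_p>0$, this proves part 1.

For part 2, fix $s\in(0,1/2]$ and let $J_\ell$ count the overrides up to step $\ell$. The sign $x(\ell)$ is uniform and independent of $\hat\gamma_\ell$ and the past. If $r<1/2$, the conditional expected factor by which $(1+s)^{J_\ell}/S_\ell$ changes is

$$\frac{2r(1+s)}{1+r}+\frac{1-2r}{1-r^2}=1-\frac{r^2}{1-r^2}+\frac{2rs}{1+r}\le1-r^2+2rs\le1+s^2 .$$

If $r\ge1/2$, the factor is $(1+s)/(1+r)\le1$. Therefore $\mathbb E[(1+s)^J\delta/S_p]\le e^{ps^2}$.

Since $\ln(1+s)\ge0.8s$, Markov's inequality bounds the probability in part 2 by $(2/\delta)e^{ps^2-0.8s\rho p}$. Take $s=0.4\rho$. □

**Proof of Lemma 3.3.** Let $P_v$ be the law of $d=(d_1,\dots,d_n)$ given $v$. Apply (F2) to $v\mapsto\sqrt{P_v(d)}$ and sum over $d$. Since $\sum_d(\sqrt{P(d)}-\sqrt{P'(d)})^2\le\mathrm{KL}(P\|P')$,

$$I(v;d)\le\tfrac12\,\mathbb E_v\sum_{\ell=1}^p\mathrm{KL}(P_v\|P_{v^{\oplus\ell}}). \tag{7}$$

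Expand each divergence by the chain rule. Fix $v$, $j$ and $d_{<j}$, and define

$$h_\ell=\frac{1-\theta v(\ell)x_j(\ell)}{1+\theta v(\ell)x_j(\ell)}-1,\qquad \bar h_\ell=\mathbb E[h_\ell\mid d_j].$$

The conditional likelihood ratio of $d_j$ under $v^{\oplus\ell}$ relative to $v$ is $1+\bar h_\ell\ge1/3$, and $\mathbb E\bar h_\ell=0$. The corresponding term of the chain rule is

$$\mathbb E[\bar h_\ell-\ln(1+\bar h_\ell)]\le\mathbb E\frac{\bar h_\ell^2}{1+\bar h_\ell}\le3\,\mathbb E\bar h_\ell^2 .$$

The $h_\ell$ are independent and centered, with range of length $4\theta/(1-\theta^2)$. By Hoeffding's lemma, $h$ is $\sigma$-sub-Gaussian with $\sigma=8\theta/3$.

For a value of $d_j$ with probability $q$, Jensen's inequality gives $\langle t,\bar h\rangle\le\ln(1/q)+\sigma^2\|t\|^2/2$ for all $t$. Hence $\|\bar h\|^2\le2\sigma^2\ln(1/q)$, and so $\mathbb E\|\bar h\|^2\le2\sigma^2m\ln2$. Substituting in (7) gives $I(v;d)\le3\sigma^2mn\ln2\le15\theta^2mn$. □

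## C PROOF OF THEOREM 3.4

The attack makes $Bpn_0$ probes. Lemma A.1 with $\sigma^2=1/p$, together with (1), gives $\mathbb E\lambda\le C/M$. Since $m\le p$, we have $\theta^2\ge10^{-6}/B$. Assumption 3.2 then gives

$$\theta^2p\ge b^2\theta^2p\ge10^{-6}C_0\ln M. \tag{8}$$

We use (8) with $C_0$ large throughout. In Steps 1–3 we condition on $K$, $\mathcal B$ and the honest uploads, all of which are independent of $v$.

**Step 1: the digests reveal little about $v$.** Let $d_j$ be the digest of $y_j/\sqrt p$. While $x_j$ is being repaired, the law of each probe answer depends on $y_1,\dots,y_{j-1}$ only through $d_{<j}$. So the conditional law of that entire call to Repair, given $v$, $x_j$ and the past, depends only on $(x_j,d_{<j})$.

Lemma 3.3 therefore applies to $d=(d_1,\dots,d_B)$, although the adversary never sees these digests. It gives

$$I(v;d)\le15\theta^2mB\le15\cdot10^{-6}\,p. \tag{9}$$

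**Step 2: all repairs are small.** Let $E_j$ be the event that the $j$th call has $J\ge\theta p/8$ and $S_p\le2$. For a fixed value of $d_{<j}$, let $f_j(x)$ be the probability of this event on input $x$. By Lemma 2.4 and (8), the uniform mean of $f_j$ is at most

$$16Me^{-\theta^2p/400}\le e^{-\theta^2p/800}.$$

As $0\le f_j\le1$, we get $\|f_j\|_2\le e^{-\theta^2p/1600}$.

In the actual attack, $\Pr[E_j\mid v,d_{<j}]=T_\theta f_j(v)$. Define

$$\mathcal A_j(d_{<j})=\{v':T_\theta f_j(v')\ge1/(10B)\}.$$

By (F1) and Markov's inequality, this set has uniform measure at most

$$\big(10B\,e^{-\theta^2p/1600}\big)^{1+\theta^{-2}}\le e^{-p/3200}.$$

The factor $\theta^2$ has disappeared from the exponent, which is what makes the final bound tight.

For every $d$, the union $\mathcal A(d)=\bigcup_j\mathcal A_j(d_{<j})$ has measure at most $e^{-p/6400}$. By (F3) and (9),

$$\Pr[v\in\mathcal A(d)]\le0.096+6400\ln2/p\le0.1 .$$

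Also $\Pr[E_j,\ v\notin\mathcal A_j(d_{<j})]\le1/(10B)$ for each $j$. Hence $\Pr[\bigcup_jE_j]\le0.2$.

**Step 3: both weight and bias survive.** By Hoeffding's inequality, all $Bp$ estimates are within $\delta/p$ of their targets, except with probability $0.1$. Similarly, $\langle x_j,v\rangle\ge3\theta p/4$ for all $j$, except with probability $Be^{-\theta^2p/32}\le0.1$. Let $\mathcal G$ be the event that both statements hold and no $E_j$ occurs. Its conditional probability is at least $0.6$.

On $\mathcal G$, Lemma 2.4 gives $S_p\le2$ in every call. Each call therefore changes fewer than $\theta p/8$ signs, and

$$\langle y_j,v\rangle\ge\theta p/2\quad\text{for every }j. \tag{10}$$

Let $W_0$ be the uniform mean of $\phi_1$. For $j\ge2$, the uniform mean of $\phi_j$ is $\phi_{j-1}(y_{j-1})$. Applying Lemma 2.4 to each call shows that, on $\mathcal G$, the expected Byzantine weight of the final uploads satisfies

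$$\bar W:=\phi_B(y_B)\ge W_0-2B\delta=W_0-b/4. \tag{11}$$

**Step 4: the error.** Now remove the conditioning. When all $M$ uploads are uniform, the weights are independent of the random set $\mathcal B$. Thus $\mathbb EW_0=b$, and (11) gives $\mathbb E[\bar W1_{\mathcal G}]\ge0.35b$.

Let $e$ be the vector inside the norm in (4), and put $\hat v=v/\sqrt p$. The weights are nonnegative, so (10) gives

$$\|e\|\ge\frac\theta2\,\bar W1_{\mathcal G}-2\max_{i\in\mathcal H}|\langle g_i,\hat v\rangle| .$$

The maximum has expectation at most $\sqrt{2\ln(2M)/p}$. By (8), $\mathbb E\|e\|\ge b\theta/8$. Finally,

$$\mathbb E\|e\|^2\ge\frac{b^2\theta^2}{64}=\frac{10^{-6}}{64}\cdot\frac bM\min\Big\{B,\frac pm\Big\}.$$

Jensen's inequality gives $\mathbb E\|g-\bar g\|^2\ge\mathbb E\|e\|^2$, which proves the inflation bound. □

## D PROOFS OF THEOREM 3.5 AND THEOREM 3.7, PART 1

For a unit vector $g'$ and a standard Gaussian $a$, the vector $\operatorname{sign}\langle a,g'\rangle\,a$ has the law of $a_\perp+|\langle a,g'\rangle|g'$. Here $a_\perp$ is the component orthogonal to $g'$. The latter vector is a $1$-Lipschitz function of $a$ with mean $\sqrt{2/\pi}\,g'$. By Gaussian concentration, the decoding error $\xi_i=\tilde g_i-g_i$ in (3) is $\sigma$-sub-Gaussian with $\sigma^2=\pi/(2k)$.

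Write $G,\tilde G,\Xi$ for the matrices with rows $g_i,\tilde g_i,\xi_i$.

**Proof of Theorem 3.5.** Sample the oracles lazily. At each new call $(i,g_i)$ to the first oracle, draw a seed and $k$ fresh Gaussian vectors. If the seed has been neither returned nor queried before, assign these vectors to it in the second oracle. Otherwise declare a collision. A collision occurs with probability at most

$$Q^22^{-\lfloor m/2\rfloor}\le Q^{-2}\le b/M .$$

Associate with each new call the decoding error computed from its fresh vectors, and pad this sequence with zeros to length $Q$. Each term is $\sigma$-sub-Gaussian given the past, however the adversary chose its query. Without a collision, the rows of $\Xi$ are $M$ distinct terms of the sequence. Lemma A.1 therefore gives

$$\mathbb E[\|\Xi\|^2\,1_{\text{no collision}}]\le C(p+M\ln Q)/m .$$

Let $\tilde\lambda$ be the quantity (1) for the decoded vectors. Then $\sqrt{\tilde\lambda}\le\sqrt\lambda+\|\Xi\|/\sqrt{0.9M}$. By Lemma 2.3,

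$$\|g-\bar g\|\le\|\tilde G^\top(\alpha-u)\|+\|\Xi\|\,\|\alpha-u\|\le13\sqrt{b\lambda}+17\sqrt{b/M}\,\|\Xi\| .$$

On a collision, the squared error is at most $4$. Taking expectations proves (5).

Assumption 3.2 implies $p\ge M\ln p$. For $Q\le p^a$, the bound (5) is thus $O_a(p/m)$. If instead $m<10\log_2Q$, then $p/m\ge M/(15a)$. In that case the inflation $4B$ of plain averaging already has the claimed order. □

**Proof of Theorem 3.7, part 1.** Use the sign sketch with $k=m$ and independent Gaussian vectors for each client. Let $\operatorname{off}(\cdot)$ set the diagonal of a matrix to zero, and put $\Gamma=\operatorname{off}(\tilde G\tilde G^\top)$. Choose the least $\nu\ge0$ such that $\Gamma+\nu I\succeq0$. Factor $\Gamma+\nu I=YY^\top$, and apply Lemma 2.3 to the rows of $Y$.

Split $\Xi=\Xi_\parallel+\Xi_\perp$ along the fixed row span of $G$. Then

$$\tilde G\tilde G^\top=(G+\Xi_\parallel)(G+\Xi_\parallel)^\top+\Xi_\perp\Xi_\perp^\top .$$

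The first summand lies between $\frac12GG^\top-\|\Xi_\parallel\|^2I$ and $2GG^\top+2\|\Xi_\parallel\|^2I$. Its diagonal entries lie in $[0,2+2\|\Xi_\parallel\|^2]$. Consequently,

$$\tfrac12GG^\top-\varepsilon I\preceq\Gamma\preceq2GG^\top+\varepsilon I,\qquad\varepsilon:=2+3\|\Xi_\parallel\|^2+\|\operatorname{off}(\Xi_\perp\Xi_\perp^\top)\|. \tag{12}$$

Lemma A.1 gives $\mathbb E\|\Xi_\parallel\|^2\le CM/m$. For the last term, use $\operatorname{off}(X)=4\mathbb E_S[P_SXP_{S^c}]$. Here $S$ is a uniformly random subset of clients and $P_S$ is its coordinate projection.

Fix $S$ and condition on the rows of $\Xi_\perp$ in $S^c$. They span at most $M$ dimensions. By Lemma A.1, the rows in $S$, projected onto this span, have expected operator norm at most $C\sigma\sqrt M$. The rows in $S^c$ have expected operator norm at most $C\sigma\sqrt p$. Multiplying these bounds gives

$$\mathbb E\varepsilon\le C(1+\sqrt{Mp}/m).$$

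By (12), $\nu\le\varepsilon$. The quantity (1) for the rows of $Y$ is then at most $2\lambda+2\varepsilon/|\mathcal H|$. With $z=\alpha-u$, Lemma 2.3 and (12) give

$$\|G^\top z\|^2\le2\|Y^\top z\|^2+2\varepsilon\|z\|^2\le Cb(\lambda+\varepsilon/M).$$

Taking expectations completes the proof. □

## E PROOF OF THEOREM 3.7, PART 2

The adversary cannot observe the real coins, so it conditions on simulated digests. This is the pinning idea of Montanari (2008) and Raghavendra & Tan (2012).

Suppose a wrapper has inflation $\kappa$ and $m\le c_1\sqrt{Mp}$. Put $A=300\kappa/b_0^2$ and $\theta^2=A/M$. Choose $\eta$ sufficiently small in terms of $\kappa$ and $b_0$. Then choose $c_1$ small and $C_1$ large. In particular, $\theta\le1/2$. A hat on a sign vector denotes division by $\sqrt p$.

**Step 1: pinning.** Draw $v$ uniformly. Given $v$, generate independent batches $Z^{(0)},Z^{(1)},\dots$, each with one message per client. The message $Z_i^{(n)}$ is client $i$'s pair of coins and digest on a fresh upload $\hat x$, where $x\sim N_\theta(v)$. Write $\mathcal F_n=(Z^{(1)},\dots,Z^{(n)})$.

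Let $N=\lceil15\theta^2m/\eta\rceil$. The chain rule, data processing, and Lemma 3.3 applied conditionally on the coins give

$$\sum_{n<N}I(Z_i^{(0)};Z^{(n+1)}\mid\mathcal F_n)\le I(Z_i^{(0)};v)\le15\theta^2m .$$

Fix $n<N$ for which the numbers $\iota_i=I(Z_i^{(0)};Z^{(n+1)}\mid\mathcal F_n)$ have average at most $\eta$. Another application of Lemma 3.3 gives

$$I(v;\mathcal F_n)\le15\theta^2mMn\le\frac{225A^2m^2}{M\eta}\le\eta p .$$

Given $\mathcal F_n$, let $v_1',\dots,v_M'$ be further independent samples from the posterior of $v$. Any two of $v,v'_1,\dots,v'_M$ have uniform marginals and mutual information at most $\eta p$. For independent uniform sign vectors, $\mathbb E\exp(\langle v,v'\rangle^2/(4p))\le\sqrt2$. By (F3), every such pair satisfies

$$\mathbb E\langle\hat v,\hat v'\rangle^2\le4\eta+2/p\le5\eta. \tag{13}$$

**Step 2: the hard input.** Put each client in $\mathcal B$ independently with probability $b/2$. Set $v_i=v$ for $i\in\mathcal B$, and $v_i=v_i'$ otherwise. Client $i$ uploads

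$$g_i=\hat x_i=\theta\hat v_i+\zeta_i,\qquad x_i\sim N_\theta(v_i).$$

Given the $v_i$, the matrix $\Upsilon$ with columns $\zeta_i$ has independent centered entries of variance $(1-\theta^2)/p$. Let $\Pi$ project onto the span of the $v_i$. Define $\mathcal G$ as the event that:

- $|\mathcal B|\le B$;
- all singular values of $\Upsilon$ lie in $[3/4,2]$;
- $\|\Pi\Upsilon\|\le1/4$.

A Chernoff bound, (F4) and Lemma A.1 give $\Pr[\mathcal G^c]\le M^{-2}$. This event is independent of the wrapper's actual coins.

Set $z=\alpha-u$ on $\mathcal G$ and $z=0$ otherwise, and put $e=\sum_iz_ig_i$.

**Step 3: the weights must be spread out.** Let $V'$ have rows $\hat v_i'$. By (13),

$$\theta^2\,\mathbb E\|V'\|^2\le\theta^2\,\mathbb E\|V'V'^\top\|_F\le A\sqrt{1/M+5\eta}\le1 .$$

On $\mathcal G$, we have $\lambda\le2(\theta^2\|V'\|^2+4)/(0.9M)$. Thus $\mathbb E[\lambda1_{\mathcal G}]\le12/M$, and the assumed guarantee gives

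$$\mathbb E\|e\|^2\le13\kappa b/M\le2\kappa/M. \tag{14}$$

On the other hand, $\|e\|\ge\|(I-\Pi)\Upsilon z\|\ge\|z\|/2$. It follows that

$$\mathbb E\|z\|^2\le8\kappa/M,\qquad\mathbb E\|\alpha\|^2\le20\kappa/M. \tag{15}$$

**Step 4: the Byzantine clients receive weight.** Fix $i$ and the status of all other clients, and condition on $\mathcal F_n$. The other Byzantine messages have the law of a subtuple of $Z^{(n+1)}$. The other honest messages are independent of these and of message $i$.

If $i$ is Byzantine, its message is jointly distributed with that subtuple as $Z_i^{(0)}$. If $i$ is honest, its message has the same marginal and is independent of the subtuple. Averaging over $\mathcal F_n$ and using Pinsker's inequality, the two laws of all the messages are within total variation $\sqrt{\iota_i}$.

The same bound then holds between the unconditional law and the law given $i\in\mathcal B$. Couple these two laws and apply Cauchy–Schwarz:

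$$\mathbb E[\alpha_i\mid i\in\mathcal B]\ge\mathbb E\alpha_i-\big(\sqrt{\iota_i}\,\mathbb E\alpha_i^2\big)^{1/2}.$$

Sum over $i$, using $\sum_i\sqrt{\iota_i}\le M\sqrt\eta$ and (15). This gives

$$\mathbb EW\ge\frac b2\Big(1-(20\kappa\sqrt\eta)^{1/2}\Big).$$

**Step 5: the contradiction.** We have

$$\langle e,\hat v\rangle=\theta W1_{\mathcal G}+\theta\sum_{i\in\mathcal H}z_i\langle\hat v_i',\hat v\rangle+\sum_iz_i\langle\zeta_i,\hat v\rangle .$$

Apply Cauchy–Schwarz with (13), (15) and $\mathbb E\langle\zeta_i,\hat v\rangle^2\le1/p$. By our choice of constants,

$$\mathbb E\langle e,\hat v\rangle\ge\theta\big(\mathbb EW-M^{-2}-\sqrt{40\kappa\eta}\big)-\sqrt{8\kappa/p}\ge\frac{\theta b_0}4-\sqrt{8\kappa/M}.$$

By (14), the left side is at most $\sqrt{2\kappa/M}$. This forces $A\le288\kappa/b_0^2$, contradicting the definition of $A$. □

## F PROOF OF COROLLARY 3.8

For part 1, the run up to round $t$ is an adversary covered by Theorem 3.5. Hence $\mathbb E\|g^t-\bar g^t\|^2\le\Delta:=\kappa b(\bar\lambda+1/M)$. Unbiasedness and Young's inequality give

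$$\mathbb E\langle\nabla F(w^t),g^t\rangle\ge\tfrac12\mathbb E\|\nabla F(w^t)\|^2-\tfrac12\Delta .$$

By smoothness and $\|g^t\|\le1$,

$$\mathbb EF(w^{t+1})\le\mathbb EF(w^t)-\frac{\mathbb E\|\nabla F(w^t)\|^2-\Delta}{2\sqrt T}+\frac L{2T}.$$

Summing over $t$ proves the claim.

For part 2, the honest gradients do not depend on $w$. The adversary can therefore use the initial training rounds as the probes of Algorithm 1. Afterward it repeats its final uploads forever.

Condition on the key, the uploads and the history at the end of probing, and let $e$ be the bias in (4). From then on, the conditional mean $h^t$ of $\nabla F(w^t)$ satisfies

$$h^{t+1}=(1-\mu\eta^t)h^t-\mu\eta^te .$$

Thus $h^t\to-e$. Jensen's inequality, Fatou's lemma and (4) finish the proof. □
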